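# Sharp Bounds for the mHG p-value in Ranked Lists

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

The minimum hyper-geometric (mHG) score measures enrichment at the top of a ranked binary list. For a uniformly shuffled list with $B$ ones and $W$ zeros, the p-value of an attainable score $p$ is known to lie between $p$ and $Bp$. We close this gap up to an absolute constant. Put $K=\min(B,W)$, $L=\log(1/p)$ and $\ell=2L+2$. We obtain three results.

(i) For all $B,W\ge1$ and $0<p<1$, the p-value is at most $p\,\ell\,(3+\log(1+K/\ell))$. The correction for optimizing over cutoffs is therefore at most logarithmic in $K$.

(ii) The minimum of this bound, an exact form of the union bound, and 1 is within an absolute constant factor of the p-value, for every list size and every attainable score.

(iii) If $L\to\infty$ and $K/L\to\infty$, the p-value is $(1+o(1))(1-e^{-2pL\log(K/L)})$, so the leading constant in (i) is optimal. If $L/K\to\infty$, the exact union bound has vanishing relative error.

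## 2 Abbreviations

- HG, hyper-geometric point probability;
- HGT, hyper-geometric upper tail;
- mHG, minimum of HGT over all cutoffs.

Logarithms are natural, and $u_+=\max(u,0)$. We write $u\sim v$ if $u/v\to1$, and $u\asymp v$ if $u/v$ lies between two positive absolute constants.

## 3 Introduction

### 3.1 Background

This study concerns the cost of letting the data choose the cutoff in a ranked list:

*Given a randomly ordered binary list, how likely is it that some prefix has a hyper-geometric tail probability of at most $p$?*

This probability, denoted $\mathrm{pVal}(p)$, is the p-value of the mHG score. The score is used in motif discovery [1, 2] and in gene ontology analysis [3]. Minimally selected Fisher p-values also serve as change-point statistics [4]. For any given instance, $\mathrm{pVal}(p)$ can be computed by dynamic programming in $O(BW)$ operations [1, 2]. Bounds allow many candidates to be screened quickly, and they show how the p-value depends on the parameters.

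#### 3.1.1 Union bounds

Theorem 7.1 of Eden [1], see also [2], states that every attainable $p$ satisfies
$$p\le \mathrm{pVal}(p)\le Bp. \tag{1}$$
The proof covers the event by $B$ events, each of probability at most $p$. Wagner [5] tightened the bound by reducing the number of events that have to be counted. His result is again a union bound. Leibovich and Yakhini [6] give counting bounds for a related statistic on two ranked lists.

#### 3.1.2 Limit laws and related statistics

Miller and Siegmund [7] derived a Gaussian approximation for maximally selected chi-square statistics, with cutoffs kept away from the ends of the list. The one-sample analogue of mHG is the exact Berk–Jones statistic, whose limit law is studied in [8, 9].

The closest asymptotic work is that of Finner and Gontscharuk [10]. They show that two-sample tests with approximately equal local levels have the same asymptotics as one-sample higher criticism tests of sample size $\min(B,W)$. These limit laws concern a fixed significance level, which in our notation means $L\sim\log\log K$.

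For the likelihood-ratio form of the one-sample statistic, Li and Siegmund [11] give tail approximations. Kou and Walther [12] give finite-sample upper bounds containing a logarithmic factor. Both the statistic and the null model in these two works differ from ours.

### 3.2 Open challenges in bounding the mHG p-value

Three questions remain.

(c1) Can the factor $B$ in (1) be replaced by an explicit logarithmic factor that is valid for every finite list?

(c2) What is the true order of $\mathrm{pVal}(p)$ when $B$, $W$ and the attainable score $p$ are unrestricted?

(c3) What is the leading constant for the very small p-values that matter after correcting for many motifs?

### 3.3 Neighboring cutoffs can be charged together

Nearby cutoffs tend to be significant together, and a union bound charges for each separately. We instead compare the hyper-geometric tail with a single mixture of likelihood ratios that serves all cutoffs at once.

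Let $S(p)\le Kp$ be the sum of the exact probabilities of the events in the union bound, as defined in Section 4.1. Put
$$U(p)=\min\Big\{1,\ \ S(p),\ \ p\,\ell\Big(3+\log\Big(1+\frac K\ell\Big)\Big)\Big\},\qquad \ell=2\log\frac ep .$$

**Main Theorem.** *Let $B,W\ge1$, $0<p<1$, $K=\min(B,W)$ and $L=\log(1/p)$.*

*(i) $\mathrm{pVal}(p)\le U(p)$.*

*(ii) There is an absolute constant $c>0$ such that $\mathrm{pVal}(p)\ge c\,U(p)$ whenever $p$ is attainable.*

*(iii) Along any sequence of triples $(B,W,p)$ with $L\to\infty$ and $K/L\to\infty$,*
$$\mathrm{pVal}(p)\sim 1-\exp\big(-2pL\log(K/L)\big).$$
*Along any sequence with $L/K\to\infty$, $\mathrm{pVal}(p)=(1-o(1))S(p)$.*

Several tools are borrowed. The method of mixtures is classical [13], and it was applied to sampling without replacement by Waudby-Smith and Ramdas [14]. Evaluating a crossing probability by a change of measure is standard in sequential analysis [15]. The bound $\mathrm{pVal}(p)\le S(p)$ is essentially contained in the proof of (1). At a fixed significance level, the exponential form in (iii) is the one familiar from [8, 9, 10]. The contributions here are the finite-sample inequality, the matching lower bound for all parameters, and the relative-error estimates in the tail.

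### 3.4 Overview

Section 4 develops the probabilistic tools. Section 5 proves the Main Theorem: part (i) is Theorem 5.1, part (iii) is Theorems 5.2 and 5.3, and part (ii) is Theorem 5.4. A routine application of Stirling's formula is placed in the Appendix.

## 4 Materials and Methods

### 4.1 The mHG score and its thresholds

Let $N=B+W$ and $q=B/N$. Let $\lambda$ be uniform among binary vectors with $B$ ones and $W$ zeros, and put $b_n=\lambda_1+\dots+\lambda_n$. Define
$$H(n,b)=\mathrm{HGT}(b;N,B,n)=P(b_n\ge b),\qquad \mathrm{mHG}(\lambda)=\min_{1\le n<N}H(n,b_n),$$
and $\mathrm{pVal}(p)=P(\mathrm{mHG}(\lambda)\le p)$.

A number $p\in(0,1)$ is *attainable* if $p=H(n,b)$ for some $n,b$. In that case $\mathrm{pVal}(p)\ge P(b_n\ge b)=p$. For a point $(n,b)$ we write
$$w=n-b,\qquad b'=B-b,\qquad w'=W-w.$$

Reversing $\lambda$ and exchanging zeros with ones turns the tail at cutoff $n$ into the tail at cutoff $N-n$. Hence $\mathrm{pVal}$ is symmetric in $B$ and $W$. **We assume from now on that $B\le W$**, so that $K=B$. If $B>W$, then $S(p)$ is defined after this exchange.

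Let $T_i$ be the position of the $i$-th one. Following [1], for $1\le i\le B$ set
$$n_i=\max\{n:H(n,i)\le p\},\qquad A_i=\{T_i\le n_i\},\qquad p_i=P(A_i)=H(n_i,i)\le p .$$
Here $i-1\le n_i<W+i$, and $A_i$ is empty if $n_i=i-1$.

If $H(n,b_n)\le p$, then $A_{b_n}$ occurs. Conversely, on $A_i$ we have $H(n_i,b_{n_i})\le p$. Thus
$$\{\mathrm{mHG}\le p\}=\bigcup_{i=1}^BA_i,\qquad \mathrm{pVal}(p)\le S(p):=\sum_{i=1}^Bp_i\le Bp. \tag{2}$$

The moment generating function of a hyper-geometric variable $X$ is at most that of the corresponding binomial variable [16, Theorem 4]. The binomial Chernoff bounds therefore apply to $X$. In particular, with $I(\rho)=\log\rho-1+1/\rho$,
$$P(X\ge m)\le e^{-mI(\rho)}\quad\text{if }\rho\ge1,\ EX\le m/\rho, \tag{3}$$
$$P(X\le m)\le e^{-(\nu-m)^2/(2\nu)}\quad\text{if }EX\ge\nu>m. \tag{4}$$

### 4.2 Likelihood ratios

For an integer $0\le s\le W$, let $P_s$ be the uniform law on vectors of length $N$ with $B+s$ ones. Put $\mathrm{HG}_s(n,b)=P_s(b_n=b)$. A prefix of length $n$ with $b$ ones, if it is possible under $P=P_0$, has likelihood ratio
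$$M_s(n,b)=\frac{\mathrm{HG}_s(n,b)}{\mathrm{HG}_0(n,b)}=\prod_{k=0}^{b-1}\Big(1+\frac s{B-k}\Big)\prod_{k=0}^{w-1}\Big(1-\frac s{W-k}\Big). \tag{5}$$
For fixed $b$ this is nonincreasing in $n$. It is log-concave in $s$ on $[0,w']$, and $M_0=1$.

Let $\tau$ be a stopping time with values in $\{1,\dots,N,\infty\}$. Summing over the prefixes at which it stops gives, for $n\le N$,
$$E[M_s(\tau,b_\tau);\,\tau\le n]\le P_s(\tau\le n). \tag{6}$$
Equality holds if all those prefixes are possible under $P$.

### 4.3 Comparing the HGT with a mixture

Fix a point with $1\le b\le B$ and $0\le w<W$, and write $H=H(n,b)\in(0,1)$. Let $B+Y$ be the $b$-th smallest element of a uniform $n$-subset of $\{1,\dots,N\}$. Then
$$f(s):=P(Y=s)=\binom{B+s-1}{b-1}\binom{W-s}{w}\Big/\binom Nn,\qquad -b'\le s\le w'.$$
Let $F$ be the distribution function of $Y$. The event $Y\le0$ says that the subset meets $\{1,\dots,B\}$ in at least $b$ points. Also $\mathrm{HG}_s(n,b)=f(s)(B+s)/b$. Together with the usual formula for the mean of an order statistic, this gives
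$$F(0)=H,\qquad M_s(n,b)=\Big(1+\frac sB\Big)\frac{f(s)}{f(0)},\qquad \mu:=EY=\frac{b(N+1)}{n+1}-B. \tag{7}$$

A mixture of the $M_s$ is therefore large when $f(0)$ is small. The next lemma bounds $f(0)$ in terms of $H$.

**Lemma 4.1** *Let $\sigma=E[Y\mid Y\ge1]$. Then*
$$f(0)\le\frac{H\,(2\log(1/H)+1)}{1-H}\Big(\frac1\sigma+\frac1{3B}\Big),\qquad \sigma\le\frac{\mu+HB}{1-H}.$$

**Proof:** Put $\eta=E[-Y\mid Y\le0]\in[0,B]$. Then $(1-H)\sigma=\mu+H\eta$. This gives the second claim. It also shows that
$$m:=\mu+\eta\ge(1-H)\sigma>0. \tag{8}$$

The formula for $f$ yields
$$(B+s-1)(w'-s+1)f(s-1)=(b'+s)(W-s+1)f(s). \tag{9}$$
Expanding the products shows that
$$(B+s)(w'-s)-(b'+s)(W-s+1)=(n+1)(\mu-s).$$
With $v(s)=(B+s)(w'-s)/(n+1)$ we therefore have
$$v(s)f(s)-v(s-1)f(s-1)=(\mu-s)f(s).$$
Summation gives an identity of the kind surveyed in [17]:
$$\frac{f(s)}{F(s)}=\frac{m(s)}{v(s)}\quad(0\le s<w'),\qquad\text{where } m(s)=E[\mu-Y\mid Y\le s]. \tag{10}$$
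Note that $m(0)=m$, $m(w')=0$ and $m(s)\ge0$.

By (9), for $-b'<s\le w'$,
$$\frac{f(s-1)}{f(s)}=\Big(1-\frac{b-1}{B+s-1}\Big)\Big(1+\frac w{w'-s+1}\Big).$$
This is nondecreasing in $s$, so $f$ is log-concave.

Given $Y\le s$, the variable $s-Y$ has weights proportional to $f(s-k)$, $k\ge0$. By log-concavity, the ratio $f(s+1-k)/f(s-k)$ is nondecreasing in $k$. These conditional laws thus increase with $s$ in likelihood ratio order, and their means are nondecreasing. Since $m(s)=\mu-s+E[s-Y\mid Y\le s]$, it follows that
$$m(s)\ge(m-s)_+\qquad(0\le s\le w').$$
In particular $m\le w'$.

Let $\psi(s)=(m-s)_+/(1+s/B)$. As $v(s)\le v(0)(1+s/B)$, identity (10) gives
$$\log\frac1H=\sum_{s=1}^{w'}\log\frac{F(s)}{F(s-1)}\ \ge\ \sum_{s=1}^{w'-1}\frac{f(s)}{F(s)}\ \ge\ \frac1{v(0)}\sum_{s\ge1}\psi(s).$$

The function $\psi$ is convex on $[0,\infty)$, so the trapezoid rule overestimates its integral. The density $2(m-s)/m^2$ on $[0,m]$ has mean $m/3$. Using these two facts and Jensen's inequality,
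$$\frac m2+\sum_{s\ge1}\psi(s)\ \ge\ \int_0^m\psi(s)\,ds\ \ge\ \frac{m^2/2}{1+m/(3B)} .$$

Write $h=f(0)/H=m/v(0)$, and note that $h\le1$. The last two displays imply
$$2\log\frac1H+1\ \ge\ \frac{hm}{1+m/(3B)}.$$
Solving for $h$ and applying (8) proves the first claim. ♦

### 4.4 Evaluating the mixture away from the ends of the list

Throughout this subsection $L\to\infty$ and $B/L\to\infty$. Put
$$\kappa=\frac{BW}N\in[B/2,B],\qquad \theta=\sqrt{\log(B/L)},\qquad t=\frac nN,\qquad V_n=\kappa t(1-t).$$
Call $n$ *central* if $V_n\ge L\theta$. The central cutoffs form an interval $[n_-,n_+]$ with
$$n_-/N=1-n_+/N\sim L\theta/\kappa\to0.$$
All estimates below are uniform over central $n$. Define
$$r_n=\min\{b:H(n,b)\le p\},\qquad d_n=r_n-nq,\qquad s_n=\frac{\sqrt{2LV_n}}t=\sqrt{\frac{2L\kappa(1-t)}t}.$$
The sequence $r_n$ is nondecreasing and $s_n$ is decreasing. Moreover,
$$s_{n_-}\sim\kappa\sqrt{2/\theta}=o(B),\qquad s_{n_+}\sim L\sqrt{2\theta},\qquad \log\frac{s_{n_-}}{s_{n_+}}\sim\log\frac BL. \tag{11}$$

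Since $\sqrt{LV_n}=o(V_n)$, Lemma 7.1 applies at deviations $(1\pm\delta)\sqrt{2LV_n}$ for each fixed $\delta\in(0,1)$. By monotonicity of $H(n,\cdot)$, it shows that $d_n\sim\sqrt{2LV_n}$. The same lemma gives $\mathrm{HG}_0(n,r_n-1)=o(H(n,r_n-1))$. As $H(n,r_n)\le p<H(n,r_n-1)$, we get $H(n,r_n)\sim p$. Hence
$$d_n\sim\sqrt{2LV_n},\qquad d_n\,\mathrm{HG}_0(n,r_n)\sim p\,d_n^2/V_n\sim2Lp. \tag{12}$$

**Lemma 4.2** *For $a\ge1$ and $a'\le W$, let $Z_n(a,a')=\sum_{a\le s\le a'}M_s(n,r_n)/s$. Uniformly in $a$, $a'$ and central $n$,*
$$2Lp\,Z_n(a,a')\le(1+o(1))\Big(1+2Lp\big(\log(s_n/a)\big)_+\Big).$$
*If $a\le s_n/3$ and $a'\ge3s_n$, the reverse inequality holds with $1-o(1)$ in place of $1+o(1)$.*

**Proof:** Fix $\delta\in(0,1/4)$. Write $d=d_n$, $V=V_n$ and $s^*=d/t\sim s_n$, and suppress the argument $(n,r_n)$. We have $s^*=o(B)$, and also $s^*=o(V/t)=o(w')$. Lemma 7.1, applied with $B+s$ ones, gives
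$$\mathrm{HG}_s=\frac{1+o(1)}{\sqrt{2\pi V}}\exp\Big(-(1+o(1))\frac{t^2(s-s^*)^2}{2V}\Big),\qquad 0\le s\le2s^*. \tag{13}$$
We split the sum into three ranges.

*Large $s$: $s\ge(1-\delta)s^*$.* Vandermonde's identity gives
$$\sum_s\mathrm{HG}_s\le\binom{N+1}{n+1}\Big/\binom Nn\le \frac1t.$$
By (12), this range contributes at most
$$\frac1{(1-\delta)\,d\,\mathrm{HG}_0}=\frac{1+o(1)}{(1-\delta)\,2Lp}.$$
In the other direction, (13) shows that $t\sum_{|s-s^*|\le\delta s^*}\mathrm{HG}_s\to1$. Indeed, this is a Gaussian Riemann sum with mesh $t/\sqrt V\to0$ and half-width $\delta d/\sqrt V\to\infty$. Under the extra hypothesis on $a$ and $a'$, the range thus contributes at least $(1-o(1))/((1+\delta)2Lp)$.

*Intermediate $s$: $\delta s^*/L<s<(1-\delta)s^*$.* Here (13) eventually gives $\mathrm{HG}_s\le V^{-1/2}e^{-\delta^2L/2}$, while $\sum1/s\le1+\log(L/\delta)$. By (12), the contribution is
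$$O\Big(\frac{\sqrt L\,\log (L/\delta)\,e^{-\delta^2L/2}}{Lp}\Big)=o\Big(\frac1{Lp}\Big).$$

*Small $s$: $s\le\delta s^*/L$.* We have $b'=B(1-t)-d$ and $w'=W(1-t)+d$. Therefore
$$\log M_1=\log\frac{(B+1)w'}{(b'+1)W}\le\log\frac{Bw'}{b'W}\sim\frac d{\kappa(1-t)}=\frac{dt}V\sim\frac{2L}{s^*}.$$
By log-concavity, $M_s\le M_1^s\le e^{3\delta}$ eventually. This range contributes at most $e^{3\delta}\big(1+(\log(s_n/a))_+\big)$.

For the lower bound, (13) shows that $M_s>1$ at the integer nearest to $s^*$. Log-concavity then gives $M_s\ge1$ for $0\le s\le s^*/2$. Under the extra hypothesis, the terms with $a\le s\le s^*/2$ contribute at least $\log(s_n/a)-O(1)$.

Add the contributions, use $Lp\to0$, and let $\delta\to0$. ♦

### 4.5 Thresholds at very small scores

When $L$ is at least a constant multiple of $B$, the events $A_i$ overlap only to a bounded extent. We first show that every significant prefix is dense in ones.

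**Lemma 4.3** *Suppose $L>2+\log B$. If $A_i$ is nonempty, then*
$$\log\frac{i}{n_iq}\ge\frac{L-2-\log B}{3B}.$$

**Proof:** Write $(n,b)=(n_i,i)$, $n'=N-n$, $z=b/(nq)$ and $d=b-nq$.

The variable $b_n$ has a mode at $\lfloor(n+1)(B+1)/(N+2)\rfloor\ge\lfloor nq\rfloor$. That mode has probability at least $1/(B+1)>p$. Hence $b>nq$.

Let $\mathrm{Bin}(k;n,q)$ denote the binomial point probability, and let $\omega_k=e^{-k}k^k/k!$. The sequence $\omega_k$ decreases, and $\omega_k\ge1/(e\sqrt k)$ for $k\ge1$. So for $k\le \min(n,B)$,
$$\mathrm{Bin}(k;n,k/n)=\frac{\omega_k\omega_{n-k}}{\omega_n}\ge\frac1{e\sqrt B},$$
and the same holds with $n'$ in place of $n$. It follows that
$$p\ge\mathrm{HG}_0(n,b)=\frac{\mathrm{Bin}(b;n,q)\,\mathrm{Bin}(b';n',q)}{\mathrm{Bin}(B;N,q)}\ge\frac{e^{-D}}{e^2B},$$
where
$$D=b\log z+w\log\frac w{n(1-q)}+b'\log\frac{b'}{n'q}+w'\log\frac{w'}{n'(1-q)} .$$

The two middle terms are nonpositive. We have $w'=n'(1-q)+d$ and $d\le n'q\le n'(1-q)$, so the last term is at most $2d$. Finally $d=b(1-1/z)\le b\log z$. Thus $D\le3B\log z$, and the claim follows. ♦

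**Lemma 4.4** *There is a finite nonincreasing function $\varepsilon$ on $(1,\infty)$, tending to $0$ at infinity, with the following property. If $\rho>1$ and $i/n_i\ge\rho^2q$ for every nonempty $A_i$, then*
$$\mathrm{pVal}(p)\ge\frac{S(p)}{1+2\varepsilon(\rho)} .$$

**Proof:** We may assume $S(p)>0$, which forces $\rho^2q\le1$. Fix $i<j$, and put $m=j-i$ and $u=\lfloor m/(\rho q)\rfloor$. We split $A_i\cap A_j$ according to whether $T_j-T_i\le u$.

Condition on $T_i=n\le n_i$. The entries after position $n$ are uniformly shuffled, with density $(B-i)/(N-n)\le q$. If $T_j-T_i\le u$, then the next $\min(u,N-n)$ entries contain at least $m$ ones. The expected number of ones there is at most $m/\rho$. By (3),
$$P(A_i,\ T_j-T_i\le u)\le p_i\,e^{-mI(\rho)}.$$

Now condition on $T_j=n\le n_j$. The first $n-1$ entries are uniformly shuffled, with density
$$\frac{j-1}{n-1}\ge\frac m{m+1}\,\rho^2q .$$
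If $T_j-T_i>u$, then $u\le n-2$, and the $u$ entries preceding position $n$ contain fewer than $m$ ones. The expected number of ones there is at least
$$\nu_m=\frac{\rho m^2}{m+1}-1.$$
Let $\beta_m=\exp(-(\nu_m-m)^2/(2\nu_m))$ if $\nu_m>m$, and $\beta_m=1$ otherwise. By (4),
$$P(A_j,\ T_j-T_i>u)\le p_j\,\beta_m.$$

Set $\varepsilon(\rho)=\sum_{m\ge1}(e^{-mI(\rho)}+\beta_m)$. The series converges because $I(\rho)>0$ and $\nu_m/m\to\rho>1$. Each term is nonincreasing in $\rho$ and tends to $0$ as $\rho\to\infty$. By dominated convergence, $\varepsilon$ has the stated properties.

We have shown that $\sum_{i<j}P(A_i\cap A_j)\le\varepsilon(\rho)S(p)$. For $X=\sum_i1_{A_i}$, this means $EX=S(p)$ and $EX^2\le(1+2\varepsilon(\rho))S(p)$. The second moment inequality $P(X>0)\ge(EX)^2/EX^2$ completes the proof. ♦

## 5 Results

### 5.1 A logarithmic bound for every finite list

**Theorem 5.1** *For all $B,W\ge1$ and $0<p<1$,*
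$$\mathrm{pVal}(p)\le p\,\ell\Big(3+\log\Big(1+\frac K\ell\Big)\Big). \tag{14}$$
*Consequently $\mathrm{pVal}(p)\le U(p)$.*

**Proof:** The claim is trivial if $3p\ell\ge1$, and it follows from (2) if $B\le3\ell$. Assume that neither holds. Since $p\ell$ increases with $p$, we then have $p<1/24$ and $N>B>3\ell>25$.

The events $A_i$ with $i<L$ have total probability at most $Lp\le p\ell/2$. We handle all the others with one mixture.

*The weights.* Let $a=(1-p)\ell$, and define
$$g(s)=\begin{cases}\dfrac2a-\dfrac s{a^2}+\dfrac1{3B},&0\le s\le a,\\[2mm] \dfrac1s+\dfrac1{3B},&a\le s\le6B,\\[2mm] \dfrac{(24B-s)_+}{36B^2},&s\ge6B.\end{cases}$$
The outer pieces follow the tangents to the middle piece. Thus $g$ is nonnegative, nonincreasing and convex. Put
$$\pi_s=\frac{g(s)}{1+s/B},\qquad Z(n,b)=\sum_{s=1}^W\pi_sM_s(n,b).$$
The total weight satisfies
$$\begin{aligned}\sum_{s\ge1}\pi_s&\le\int_0^\infty\frac{g(s)\,ds}{1+s/B}\\&\le\frac32+\Big[\log\Big(1+\frac Ba\Big)+\log\frac67\Big]+\frac{\log7}3+\frac{25\log(25/7)-18}{36}.\end{aligned}$$
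The four terms come from $2/a-s/a^2$ on $[0,a]$, from $1/s$ on $[a,6B]$, from $1/(3B)$ on $[0,6B]$, and from the last piece. The numerical constants add up to less than $2.38$. Replacing $a$ by $\ell$ costs at most $\log(24/23)<0.05$. Hence
$$\sum_{s\ge1}\pi_s\le2.43+\log(1+B/\ell). \tag{15}$$

*The mixture at a threshold.* Let $i\ge L$ with $A_i$ nonempty. We use the notation of Section 4.3 at the point $(n_i,i)$, where $H\le p$.

Put $z=i/((n_i+1)q)$. If $z\ge6.4$, then (3) and $I(6.4)>1$ would give $H(n_i+1,i)\le e^{-i}\le p$. This contradicts the maximality of $n_i$. Hence $z<6.4$, and (7) gives
$$\mu=B\big(z(1+1/N)-1\big)\le5.65B.$$
By Lemma 4.1, $\sigma\le\frac{24}{23}(5.65+\frac1{24})B<6B$.

By (7) and Jensen's inequality,
$$Z(n_i,i)=\frac1{f(0)}\sum_{s\ge1}g(s)f(s)\ \ge\ \frac{(1-H)\,g(\sigma)}{f(0)}.$$

If $\sigma<a$, then $g(\sigma)\ge1/a$ and $f(0)\le H\le p$. So $Z(n_i,i)\ge(1-p)/(ap)=1/(p\ell)$.

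If $a\le\sigma<6B$, then $g(\sigma)=1/\sigma+1/(3B)$. The function $H(2\log(1/H)+1)$ increases on $(0,p]$, so Lemma 4.1 gives
$$Z(n_i,i)\ge\frac{(1-p)^2}{p(\ell-1)}\ge\frac1{p\ell}.$$
The last step uses $2p\ell\le1$.

*Conclusion.* Since $Z(n,i)$ is nonincreasing in $n$, on $A_i$ we have $Z(T_i,i)\ge1/(p\ell)$. Apply (6) to the first time at which $Z(n,b_n)\ge1/(p\ell)$. This gives
$$P\Big(\bigcup_{i\ge L}A_i\Big)\le p\ell\sum_s\pi_s .$$
Adding $p\ell/2$ and using (15) proves (14). ♦

### 5.2 The leading constant is optimal

**Theorem 5.2** *Let $x=2pL\log(K/L)$. Along any sequence with $L\to\infty$ and $K/L\to\infty$,*
$$\mathrm{pVal}(p)\sim1-e^{-x}.$$

**Proof:** We use the notation of Section 4.4. Note that $L\theta p=o(x)$, and in particular $Lp=o(x)$.

If $b_{n_-}<r_{n_-}$, let $\tau$ be the first $n\in(n_-,n_+]$ with $b_n\ge r_n$. If $b_{n_-}\ge r_{n_-}$, or if there is no such $n$, let $\tau=\infty$. Since $r_n$ is nondecreasing, $b_\tau=r_\tau$ whenever $\tau<\infty$. By (12), every prefix at which $\tau$ stops is possible under $P$. Thus equality holds in (6).

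*The ends of the list.* If $H(n,b_n)\le p$, then $A_{r_n}$ occurs. For $n\le n_-$ we have $r_n\le r_{n_-}=O(L\theta)$. For $n\ge n_+$ we have $r_n\ge n_+q=B-O(L\theta)$. The cutoffs outside $(n_-,n_+]$ therefore involve only $O(L\theta)$ of the events $A_i$. Hence
$$\mathrm{pVal}(p)=P(\tau<\infty)+o(x). \tag{16}$$

*A renewal equation.* For central $n$ put
$$y_n=2Lp\log(s_{n_-}/s_n),\qquad \Phi_n=E[1+y_n-y_\tau;\ \tau\le n].$$
By (11), $y_n$ increases from $0$ to $y_{n_+}\sim x$. Its increments are $O(Lp)$. We claim that, uniformly in $n$,
$$\Phi_n=y_n+o(x). \tag{17}$$

First take $a=s_n/3$ and $a'=3s_{n_-}$. On $\{\tau\le n\}$, the lower bound of Lemma 4.2 applies at the cutoff $\tau$. Together with (6), it gives
$$(1-o(1))\Phi_n\le2Lp\,E[Z_\tau(a,a');\,\tau\le n]\le2Lp\sum_{a\le s\le a'}\frac1s\le y_n+O(Lp).$$

Next take $a=2s_n$ and $a'=s_{n_-}/2$, and let $a\le s\le a'$. Under $P_s$:

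- the mean of $b_{n_-}-n_-q$ is at most $\frac12\sqrt{2LV_{n_-}}$;
- the mean of $b_n-nq$ is at least $2\sqrt{2LV_n}$;
- the two variances are $(1+o(1))V_{n_-}$ and $(1+o(1))V_n$.

By (12) and Chebyshev's inequality, the events $b_{n_-}<r_{n_-}$ and $b_n\ge r_n$ both have $P_s$-probability $1-O(1/L)$. Hence $P_s(\tau\le n)=1-O(1/L)$. The upper bound of Lemma 4.2 and equality in (6) now give
$$(1+o(1))\Phi_n\ge2Lp\sum_{a\le s\le a'}\frac{P_s(\tau\le n)}s\ge(1-o(1))\,y_n-O(Lp).$$
This also holds when the sum is empty, since then $y_n=O(Lp)$. We have proved (17).

*Solving the equation.* Let $G(y)=P(\tau<\infty,\ y_\tau\le y)$ and $J(y)=\int_0^yG(u)\,du$. Then
$$G(y)+J(y)=E[1+y-y_\tau;\ \tau<\infty,\ y_\tau\le y].$$
By (17) and the bound on the increments of $y_n$,
$$G(y)+J(y)=y+\xi(y)\quad(0\le y\le y_{n_+}),\qquad \sup|\xi|=o(x). \tag{18}$$
Since $J'=G$ almost everywhere and $J(0)=0$,
$$J(y)=\int_0^ye^{u-y}(u+\xi(u))\,du=y-1+e^{-y}+o(x).$$
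Substituting in (18) gives $G(y)=1-e^{-y}+o(x)$. With (16), we obtain
$$\mathrm{pVal}(p)=1-e^{-x}+o(x).$$
This proves the theorem along subsequences on which $x$ is bounded.

Along subsequences with $x\to\infty$, use $J(y)\le yG(y)$ in (18). It gives
$$\mathrm{pVal}(p)\ge G(y_{n_+})\ge\frac{y_{n_+}-o(x)}{1+y_{n_+}}\to1 .$$
Every subsequence has a further subsequence of one of these two kinds. ♦

If in addition $x\to0$, both sides of (14) are asymptotic to $x$. Therefore (14) becomes false if its right side is multiplied by any constant smaller than 1.

### 5.3 Where the union bound is sharp

**Theorem 5.3** *For every $R>0$ there is $c_R>0$ such that $\mathrm{pVal}(p)\ge c_RS(p)$ whenever $K\le RL$. Along any sequence with $L/K\to\infty$, $\mathrm{pVal}(p)=(1-o(1))S(p)$.*

**Proof:** If $L>2+\log B$, Lemma 4.3 allows us to apply Lemma 4.4 with
$$\rho=\exp\frac{L-2-\log B}{6B}.$$
If $L/B\to\infty$, then $\rho\to\infty$. This proves the second claim.

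For the first claim, choose $B_0$ such that $2+\log B\le B/(2R)$ for all $B\ge B_0$. If $B_0\le B\le RL$, then $\rho\ge e^{1/(12R)}$, and Lemma 4.4 gives a constant depending only on $R$. If $B<B_0$, then $\mathrm{pVal}(p)\ge\max_ip_i\ge S(p)/B_0$. ♦

### 5.4 The order of the p-value for all parameters

**Theorem 5.4** *There is an absolute constant $c>0$ such that, for all $B,W\ge1$ and all attainable $p$,*
$$c\,U(p)\le\mathrm{pVal}(p)\le U(p).$$

**Proof:** The upper bound is Theorem 5.1.

There are absolute constants $L_0\ge1$ and $R\ge e$ such that
$$\mathrm{pVal}(p)\ge\tfrac12(1-e^{-x})\qquad\text{whenever } L\ge L_0\text{ and }K\ge RL.$$
Otherwise we could choose a sequence that contradicts Theorem 5.2. In this region the right side of (14) is $O(x)$, and $1-e^{-x}\asymp\min(1,x)$. So the lower bound holds there.

If $K<RL$, Theorem 5.3 gives $\mathrm{pVal}(p)\ge c_RS(p)\ge c_RU(p)$.

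If $L<L_0$, attainability gives $\mathrm{pVal}(p)\ge p\ge e^{-L_0}U(p)$. ♦

Unless the score is exponentially small in $K$, the term $S(p)$ can be dropped.

**Corollary 5.5** *For attainable $p\ge e^{-K/2}$,*
$$\mathrm{pVal}(p)\asymp\min\{1,\ p\,\ell\log(2+K/\ell)\}.$$

**Proof:** Here $\ell\le K+2$, so $\ell\log(2+K/\ell)\le\ell+K\le4K$. Also $3+\log(1+K/\ell)\asymp\log(2+K/\ell)$. By Theorem 5.4, it suffices to show that $S(p)$ is at least a constant multiple of $Bp$.

Let $0.8B\le i\le B$ and $n=\lfloor i/0.99\rfloor\le N$. Since $q\le1/2$ and $i/n\ge0.99$, the relative entropy form of the Chernoff bound gives
$$H(n,i)\le e^{-n(0.99\log1.98+0.01\log0.02)}\le e^{-0.63n}\le e^{-B/2}\le p.$$
Hence $n_i+1>i/0.99$. From $P(T_i=k)=\binom{k-1}{i-1}\binom{N-k}{B-i}/\binom NB$ we get
$$P(T_i=n_i+1)\le\frac{n_i}{n_i+1-i}\,P(T_i=n_i)\le100\,p_i .$$
Thus $p<H(n_i+1,i)\le101p_i$. Summing over these indices, of which there are at least $B/5$, gives $S(p)\ge Bp/505$. ♦

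### 5.5 Comparison to the linear bound

Bound (14) takes a constant number of operations to evaluate. It is smaller than $Kp$ whenever $K\ge5\ell$. Table 1 lists the factor by which each bound multiplies the score.

| $B\ (\le W)$ | Bound (1) | Bound (14), $p=10^{-6}$ | Bound (14), $p=10^{-12}$ |
|---|---|---|---|
| $10^3$ | 1,000 | 195 | 339 |
| $10^4$ | 10,000 | 262 | 468 |
| $10^5$ | 100,000 | 330 | 600 |

Table 1: Correction factors, rounded up. They do not depend on $W$.

## 6 Discussion

### 6.1 Addressing the three challenges

Theorem 5.1 answers (c1) with an explicit inequality that holds for every finite list. Theorem 5.4 answers (c2): at no attainable score can any valid upper bound improve on $U(p)$ by more than an absolute constant factor.

Theorems 5.2 and 5.3 answer (c3) except when $L$ and $K$ have the same order. Specifically, consider attainable scores with $\mathrm{pVal}(p)\to0$. If $L/K$ tends to either $0$ or $\infty$, then $U(p)/\mathrm{pVal}(p)\to1$.

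### 6.2 Concluding remarks

When $L$ and $K$ have the same order, our results determine the p-value only up to a constant factor. We have not computed the constant $c$ or optimized the additive constant 3 in (14). For short lists the union bound may therefore remain the smaller of the two. All results concern binary labels and the minimum over all cutoffs. The multi-dimensional mHG score of [1] is not treated here.

## 7 Appendix - Supplementary material

### 7.1 Local estimates for HG and HGT

The following estimates are standard. We include the proof to show that they need no assumption on $B/N$ or $n/N$.

**Lemma 7.1** *Let $t=n/N$, $V=(BW/N)\,t(1-t)$ and $d=b-nq$. Along any sequence with $V\to\infty$ and $d=o(V)$,*
$$\mathrm{HG}_0(n,b)=\frac{1+o(1)}{\sqrt{2\pi V}}\exp\Big(-(1+o(1))\frac{d^2}{2V}\Big).$$
*If also $d/\sqrt V\to+\infty$, then*
$$H(n,b)\sim\frac Vd\,\mathrm{HG}_0(n,b),\qquad \log\frac1{H(n,b)}\sim\frac{d^2}{2V}.$$
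*The assumption $B\le W$ is not needed here.*

**Proof:** The counts $b,w,b',w'$ differ by $\pm d$ from their null expectations
$$Ntq,\qquad Nt(1-q),\qquad N(1-t)q,\qquad N(1-t)(1-q).$$
The reciprocals of these four expectations add up to $1/V$. Each expectation is therefore at least $V$, and each count is asymptotic to its expectation.

Stirling's formula now gives $\mathrm{HG}_0(n,b)\sim(2\pi V)^{-1/2}e^{-D}$, where $D$ is the sum defined in the proof of Lemma 4.3. In the Taylor expansion of $D$ the linear terms cancel, leaving
$$D=\big(1+O(|d|/V)\big)\frac{d^2}{2V}.$$
This proves the first claim.

Now suppose $d/\sqrt V\to+\infty$. On the support, the ratios
$$\frac{\mathrm{HG}_0(n,b+k+1)}{\mathrm{HG}_0(n,b+k)}=\frac{(b'-k)(w-k)}{(b+k+1)(w'+k+1)}$$
decrease in $k$. Fix $C>0$. Since $V/d=o(d)$, these ratios equal $1-(1+o(1))d/V$ uniformly for $0\le k\le CV/d$. Comparison with geometric series gives
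$$(1-e^{-C}-o(1))\frac Vd\le\frac{H(n,b)}{\mathrm{HG}_0(n,b)}\le(1+o(1))\frac Vd .$$
Letting $C\to\infty$ proves the estimate for $H$. The estimate for $\log(1/H)$ follows because $\log(d/\sqrt V)=o(d^2/V)$. ♦
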